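# Inverse Generalized Flow Problems: A Subpolynomial Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inverse generalized flow problem asks for a cheapest modification of a network with gains that makes a prescribed flow optimal. Under sum-type distances, Tayyebi and Deaconu proved the maximum flow version strongly NP-hard and gave a heuristic without a guarantee. This paper treats the more general minimum cost version, with arbitrary rational gains and costs. We give a randomized polynomial-time algorithm with approximation ratio $2^{O(\sqrt{\log N})}$, where $N$ is the bit length of the input. It covers capacity changes under the weighted $l_1$ and sum-type Hamming distances, and cost changes under the sum-type Hamming distance. The prescribed flow becomes exactly optimal. The result follows from a theorem on linear systems: the same ratio can be achieved for deleting a minimum-weight set of inequalities to make a rational system with at most two variables per inequality feasible.

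**Keywords:** generalized flow; inverse optimization; approximation algorithm; two variables per inequality; Hamming distance

## 1. Introduction

In a generalized network, one unit of flow entering an arc $(i,j)$ leaves it as $\gamma(i,j)$ units. The gain factors model losses, conversions and exchange rates [2]. An inverse problem starts from a feasible flow and changes the data as little as possible so that this flow becomes optimal.

Tayyebi and Deaconu [1] studied capacity changes for generalized maximum flows (IGMF). They solved the problem under max-type distances, proved it strongly NP-hard under sum-type distances, and proposed a heuristic. Capacity changes for ordinary minimum cost flows are also hard [3,4]. Karimi et al. [5] considered cost changes for generalized flows under Hamming distances. These papers leave open how close to the optimum an efficient algorithm can come.

All these sum-type problems ask for a cheapest set of dual inequalities whose removal leaves a feasible system. Each inequality has at most two variables. For general systems in $n$ variables, a ratio of $n+1$ is attainable [6], and a slightly sublinear ratio is known for equations [7]. Ratios of the form $2^{\log^{1-\epsilon}n}$ are excluded unless NP has quasi-polynomial algorithms [6,8].

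For two variables per inequality, the known results concern special cases. Bérczi et al. [9] studied difference constraints from a parameterized viewpoint. Feedback arc set has an $O(\log n\log\log n)$-approximation [10,11]. For the length-bounded cut problem with unit lengths, Baier et al. [12] obtained the ratio $O(n^{2/3})$ and a matching gap for the natural relaxation; see also [13]. A constant ratio is excluded by the recently announced hardness of directed feedback vertex set [14]. We know of no published subpolynomial ratio even for difference constraints.

In this paper, we obtain the ratio $2^{O(\sqrt{\log N})}$ in randomized polynomial time for all rational systems with two variables per inequality. If the numbers have bit length polynomial in the number $m$ of inequalities, the ratio is $2^{O(\sqrt{\log m})}$. Any linear system can be rewritten with three variables per inequality by adding mandatory equations for partial sums. The hardness results above therefore indicate that two variables is the limit for such a ratio.

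We use several known tools:

- local distributions in the style of Sherali and Adams [15];
- multiplicative weights [16] and lattice point counting [17];
- randomly shifted balls, due to Miller, Peng and Xu [18];
- region growing [11,19];
- the description of two-variable systems by paths and cycles, due to Shostak [20].

The new parts are the rounding in Section 5 and the use of convexity in Sections 6 and 7 to reach exact feasibility.

For weights $w_i\ge0$, the two sum-type distances are

$$l_1(x,y)=\sum_i w_i|x_i-y_i|,\qquad H_1(x,y)=\sum_{i:\,x_i\ne y_i}w_i .$$

The paper is organized as follows. Section 2 recalls the optimality conditions. Section 3 introduces the inverse problems and states the main theorem. Section 4 constructs a relaxation, and Section 5 rounds it on integer labels. Section 6 finds two nearly feasible points. Section 7 presents the complete algorithm, and Section 8 concludes.

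## 2. The Generalized Minimum Cost Flow

Consider a network with rational capacities $u$, costs $c$, gains $\gamma>0$ and supplies $b$. The generalized minimum cost flow problem minimizes $\sum c(i,j)f(i,j)$ subject to $0\le f\le u$ and

$$\sum_j f(i,j)-\sum_j\gamma(j,i)f(j,i)=b(i)\quad\text{for every node } i .$$

For node potentials $\pi$, put $c^\pi(i,j)=c(i,j)-\pi(i)+\gamma(i,j)\pi(j)$. Linear programming duality gives the following conditions [2].

**Theorem 1.** *A feasible flow $f$ is optimal if and only if there are potentials $\pi$ with*

$$c^\pi(i,j)\ge0\ \text{ whenever } f(i,j)<u(i,j),\tag{1}$$

$$c^\pi(i,j)\le0\ \text{ whenever } f(i,j)>0.\tag{2}$$

For generalized maximum flows, the same conditions hold with $c=0$ and the additional requirements $\pi(s)=0$ and $\pi(t)=-1$ [1].

## 3. Inverse Generalized Flow Problems

Let a feasible flow $f$ be given. In the *capacity inverse problem*, each capacity may be changed within a given interval containing it, and $f$ must become optimal. In the *cost inverse problem*, the costs are changed in the same way. We reduce both to the following problem.

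**The two-variable deletion problem (TVD):**

*Instance:* rational linear inequalities with at most two variables each, and weights $w_e\in\mathbb Q_{\ge0}\cup\{\infty\}$. The inequalities of infinite weight are *mandatory* and are jointly feasible.

*Task:* delete a set of minimum weight OPT so that the remaining system has a real solution.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, given a TVD instance of bit length $N$, returns with probability at least $2/3$ a deletion set of weight at most $2^{O(\sqrt{\log N})}\,\mathrm{OPT}$ that leaves a feasible system.*

**Corollary 1.** *The same guarantee holds for feasible rational instances of the capacity inverse problem under $l_1$ or $H_1$, including IGMF, and of the cost inverse problem under $H_1$.*

**Proof.** A capacity change helps only if it lowers $u(i,j)$ to $f(i,j)$, which removes inequality (1) for that arc. If this change is permitted, give the inequality its price as weight. Make all other conditions mandatory.

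For cost changes, give (1) and (2) the weight of their arc. Add a mandatory copy of (1) with the largest permitted cost and of (2) with the smallest permitted cost. A potential vector violates at most one of (1) and (2) on each arc. In both cases the TVD instance is equivalent to the inverse problem. □

**Example 1.** Covering infeasible cycles fractionally is not enough. For $i=1,\dots,2q$, take $x_i\le x_{i-1}$ with weight one and $x_i\le x_{i-1}+1$ as mandatory. Add the mandatory inequality $x_0\le x_{2q}-q$. Then $\mathrm{OPT}=q$. Every infeasible cycle has more than $q$ deletable inequalities, so a fractional cover of weight 2 exists.

The rest of the paper proves Theorem 2. The network is no longer needed, and we reuse its letters. We assume that $N$ exceeds a large constant, since smaller instances can be solved by enumeration. We first normalize the instance.

**Monotone form.** Following [21], introduce variables standing for $x_v$ and for $-x_v$. Each inequality then yields at most two inequalities of the form

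$$x_v\le a_ex_u+b_e,\qquad a_e>0,\quad u\ne v.\tag{3}$$

For example, $x_u+x_v\le b$ yields $x_u^+-x_v^-\le b$ and $x_v^+-x_u^-\le b$, while $x_u\le b$ yields $x_u^+-x_u^-\le2b$. A solution of the copies gives the solution $(x^+-x^-)/2$ of the originals. Thus we lose a factor of at most two.

We regard (3) as an arc $e=(u,v)$ of a digraph with $n$ nodes and $m\le2N$ arcs. Let $\Gamma\ge2$ be a common upper bound on all $a_e$ and $1/a_e$.

**Tolerance.** Standard size estimates [22] give $M$ and $\varepsilon\in(0,1)$ of polynomial bit length with two properties:

- every feasible subsystem has a solution in $[1-M,M-1]^n$;
- every infeasible subsystem stays infeasible when $3\varepsilon$ is added to all $b_e$.

Put

$$\sigma_e(x)=a_ex_u+b_e+2\varepsilon-x_v .$$

A point *respects* $e$ if $\sigma_e\ge\varepsilon$, and it *almost satisfies* $e$ if $\sigma_e\ge-\varepsilon$. It suffices to find one point that almost satisfies all retained arcs.

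Let $\mathcal G$ be the set of multiples of $\varepsilon/(2\Gamma)$ in $[-M,M]$. Some $x^*\in\mathcal G^n$ respects all arcs outside an optimal deletion set.

**Weights.** Delete the arcs of weight zero, and stop if the rest is feasible. By trying polynomially many values, we may assume that we know $k$ with $\mathrm{OPT}\le k\le2\,\mathrm{OPT}$. Replace $w_e$ by $\min\{w_e,Nk\}$. Our output will weigh less than $Nk$, so it contains no arc whose weight was changed.

**Parameters.** We fix

$$\varepsilon_1=\frac{\varepsilon}{(2\Gamma)^n},\quad L=\Big\lceil\log_2\frac{2M}{\varepsilon_1}\Big\rceil+2,\quad\rho=\frac1{100nL},\quad\eta=\frac{\rho}{30n},\quad\omega=\frac{\varepsilon}{27\Gamma^2}.$$

The numbers $L$, $1/\rho$ and $1/\eta$ are polynomial in $N$. The symbol $\Lambda$ denotes a bound of the form $2^{O(\sqrt{\log N})}$, not always the same one.

## 4. A Relaxation with Real Values

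A *test* is a set defined by a Boolean formula in at most $c_0$ linear inequalities. The absolute constant $c_0$ is determined by the proof of Lemma 2.

**Lemma 1.** *Let $\delta>0$. In time polynomial in $N$ and $1/\delta$, one can compute with high probability an explicit distribution $\mu_I$ on $\mathcal G^I$, for every set $I$ of at most four nodes, such that:*

*(a) for $I\subseteq I'$, every test on the coordinates $I$ has probabilities under $\mu_I$ and $\mu_{I'}$ that differ by at most $\delta$;*

*(b) $\sum_ew_e\,\mu_{\{u,v\}}(e\text{ is not respected})\le k+\delta W$, where $W=\sum_ew_e$.*

**Proof.** Keep a positive weight function on each $\mathcal G^I$, initially constant. Let $\bar\mu_I$ be its normalization.

In each round, draw polynomially many samples from every $\bar\mu_I$. With high probability, the sample distributions approximate all tests within $\delta/4$ [23]. Check (a) and (b) for these distributions, and output them if both hold. The check takes polynomial time because the dimension is fixed. Tests have polynomially many traces on the samples, and each trace is realized by a test of polynomial bit length.

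Put $\kappa=\delta/8$ and $\Phi=\sum_I\ln\bar\mu_I(x^*_I)$.

Suppose that (a) fails. The probabilities of some test under $\bar\mu_I$ and $\bar\mu_{I'}$ then differ by at least $\delta/2$. On that test, divide the weights by $1+\kappa$ in the distribution with the larger probability, and multiply them by $1+\kappa$ in the other. The product of the two weights of $x^*$ is unchanged. The product of the two total weights is multiplied by at most $\exp(-\kappa\delta/2+\kappa^2)$.

Suppose that (b) fails. Multiply the weight of every point on a pair of nodes by $1-\kappa z/W$, where $z$ is the weight of the arcs on that pair that the point does not respect. The product of the weights of $x^*$ is multiplied by at least $\exp(-\kappa k/W-\kappa^2)$. The product of the totals is multiplied by at most $\exp(-\kappa k/W-\kappa\delta/2)$.

In either case $\Phi$ increases by at least $\delta^2/32$. Since $-4n^4\ln|\mathcal G|\le\Phi\le0$, there are polynomially many rounds.

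Finally, each weight function is constant on the faces of an arrangement of polynomially many hyperplanes in dimension at most four. Integer points in rational polytopes of fixed dimension can be counted in polynomial time [17]. Hence we can count the grid points of each face and sample them by bisection. □

We derive further local distributions, called *models*. A model $y$ specifies a law for $y_I$ whenever $|I|\le3$. There are three kinds.

1. The *basic model* has the laws $\mu_I$.
2. The *pinned model* for a node $p$ and a rational $c$ draws $2\lceil\log^2N\rceil$ independent points from $\mu_{I\cup\{p\}}$. Let $y^-$ be the coordinatewise minimum of the first half and $y^+$ the maximum of the second half. If $y_p^-\le c\le y_p^+$ and $y_p^-<y_p^+$, then $y$ is the point of the segment $[y^-,y^+]$ with $y_p=c$. Otherwise $y=y^-$.
3. An *order model* takes a fixed coordinatewise order statistic of $O(\log^4N)$ independent copies of a basic or pinned model.

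Every model uses at most $\nu=O(\log^6N)$ points. Define

$$\chi_e=2\nu\big(\mu_{\{u,v\}}(e\text{ is not respected})+N^{-2}\big),\qquad\chi(F)=\sum_{e\in F}w_e\chi_e .$$

We take $\delta\le N^{-2}$. Then the set of all arcs has $\chi$-value $O(\nu k)$.

**Lemma 2.** *Every model has the following properties.*

*(a) For $I\subseteq I'$, the probability that $y_I$ lies in a given box differs by at most $\nu\delta$ between the laws for $I$ and $I'$.*

*(b) The model respects $e$ with probability at least $1-\chi_e/2$.*

**Proof.** For (a), exchange the underlying points one at a time. When all points but one are fixed, the event is a test on the remaining point. Indeed, on the pinned branch, $y_v\le t$ is equivalent to

$$(y_v^--t)(y_p^+-c)+(c-y_p^-)(y_v^+-t)\le0 .$$

The free point affects only one of $y^-$ and $y^+$, so this condition is piecewise linear in it, with a bounded number of pieces. For an order model, only the copy containing the free point varies. Now apply Lemma 1(a).

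For (b), the set of points respecting $e$ is convex and is closed under coordinatewise order statistics, since $a_e>0$. Apply the union bound. □

We call an error *negligible* if it can be made smaller than any prescribed power of $1/N$ by the choice of $\delta$ and of the sample sizes. These are chosen last. All probabilities needed by the algorithm are estimated by sampling, with negligible error. We omit the negligible probability that a sampling step fails.

## 5. An Algorithm for Rounding Integer Labels

Fix a model $y$. For each node let $\xi_v\in\{0,\dots,R\}$ be a nondecreasing function of $y_v$, called its *label*. Let $\Delta\ge1$ be an integer, and assume $R,\Delta\le N^{O(1)}$. A *state* is a pair $\alpha=(v,t)$ with $t\in\{0,\dots,R\}$. Put

$$\tau_\alpha=\min\{(\xi_v-t)^+,\Delta\},\qquad\varphi(\alpha)=\mathbb E\tau_\alpha/\Delta .$$

A map $g_e$ from $\{0,\dots,R\}$ to itself is *valid* for $e=(u,v)$ if, with probability at least $1-\chi_e$,

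$$\xi_u\le t+U\ \Longrightarrow\ \xi_v\le g_e(t)+U\qquad\text{for all }t\text{ and all }U\in\{0,\dots,\Delta\}.\tag{4}$$

This implies $\tau_{(v,g_e(t))}\le\tau_{(u,t)}$. A set $X$ of states *breaks $e$ at $t$* if $(u,t)\in X$ and $(v,g_e(t))\notin X$.

**Theorem 3.** *Suppose that valid maps are given for a set of arcs, together with an interval $J_u$ of length at most $2\Delta$ for each node. Let $\theta_2-\theta_1\ge(\log N)^{-O(1)}$. In expected polynomial time one can sample $X$ with*

$$\{\varphi\le\theta_1\}\subseteq X\subseteq\{\varphi<\theta_2\}$$

*such that each of these arcs $e=(u,v)$ is broken at some $t\in J_u$ with probability at most $\Lambda\chi_e$.*

A threshold on $\varphi$ would pay separately for every $t$. To avoid this, we use two scales, one for the probability of a change in $\tau$ and one for its size. Put

$$B=2^{\lceil\sqrt{\log_2N}\rceil},\qquad E=B^{-3},\qquad T=B^{-4},\qquad W_j=\Delta B^{-j}.$$

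Let $i_{\max}$ and $j_{\max}$ be the least nonnegative integers with $B^{i_{\max}}\ge N^2$ and $TW_{j_{\max}}\le1$. Both are $O(\sqrt{\log N})$.

For distinct states, let $D(q)$, $0<q<1$, be the nonincreasing rearrangement of $(\tau_\beta-\tau_\alpha)^+$ under its estimated law. Define $d_{ij}(\alpha,\alpha)=0$ and

$$d_{ij}(\alpha,\beta)=\frac{B^i}{W_j}\int_0^{B^{-i}}\min\{D(q),W_j\}\,dq+\delta'B^{i+j}.$$

Here $\delta'$ is negligible, but large compared with $B^{i_{\max}}$ times the total variation errors in the laws of the labels. These errors are negligible by Lemma 2(a). We have four properties.

- **(P1)** $d_{ij}$ satisfies the directed triangle inequality, and $\varphi(\beta)-\varphi(\alpha)\le d_{00}(\alpha,\beta)$.
- **(P2)** If $d_{i+1,j}(\alpha,\beta)<1/B$, then $Bd_{ij}\le d_{i+1,j}+d_{i,j+1}$ at $(\alpha,\beta)$.
- **(P3)** $d_{ij}((u,t),(v,g_e(t)))\le2\chi_eB^i$.
- **(P4)** $d_{ij}((u,t),(u,t'))\le|t-t'|/W_j+T$.

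For (P1), the integral is the maximum of $\mathbb E[Z\min\{(\tau_\beta-\tau_\alpha)^+,W_j\}]$ over $0\le Z\le1$ with $\mathbb EZ\le B^{-i}$. It is therefore subadditive under a joint law of three labels, and the added term absorbs the errors.

For (P2), the hypothesis gives $D(q)<W_{j+1}$ for $q\ge B^{-i-1}$. Split the integral at that point. Property (P3) follows from (4), and (P4) from the definition of $\tau$.

Call $f$ *$(i,j)$-Lipschitz* if $f(\beta)-f(\alpha)\le d_{ij}(\alpha,\beta)$ for all states. At level $(i,j)$, write

$$\hat d=\frac4B\max\{d_{i+1,j},d_{i,j+1}\}.$$

By (P2), such an $f$ satisfies

$$f(\beta)-f(\alpha)\le\hat d(\alpha,\beta)/2\qquad\text{whenever }\hat d(\alpha,\beta)\le E.\tag{5}$$

**Algorithm 1: Cut$(i,j,f,\theta)$**

*Input:* an $(i,j)$-Lipschitz function $f$ and a threshold $\theta$.

*Output:* a set $X$ of states.

1. If $i=i_{\max}$ or $j=j_{\max}$, return $\{f\le\theta\}$.
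2. For each state $c$, draw an independent shift $s_c\in\{0,T,2T,\dots\}$ with $\Pr[s_c\ge aT]=2^{-a}$ for integers $a\ge0$. If some $s_c>E/10$, return $\{f\le\theta\}$.
3. Set $r_c=\theta-f(c)+s_c$. Call $c$ *active* if $0\le r_c\le E/2$.
4. For each active $c$, let $X_c$ be the intersection of the outputs of Cut$(i+1,j,d_{i+1,j}(c,\cdot),Br_c/4)$ and Cut$(i,j+1,d_{i,j+1}(c,\cdot),Br_c/4)$.
5. Return $\{f\le\theta\}\cup\bigcup_cX_c$.

**Proof of Theorem 3.** We prove the inclusions, the probability bound and the running time in turn.

*Inclusions.* We claim that every output satisfies

$$\{f\le\theta\}\subseteq X\subseteq\{f\le\theta+E\}.\tag{6}$$

By induction on the recursion,

$$\{\hat d(c,\cdot)\le r_c\}\subseteq X_c\subseteq\{\hat d(c,\cdot)\le r_c+4T\}.\tag{7}$$

For $\alpha\in X_c$, inequality (5) gives $f(\alpha)\le f(c)+r_c+2T=\theta+s_c+2T\le\theta+E$. This proves (6).

*Few centers matter.* Fix a state $\alpha$. For $c$ in $\mathcal C=\{c:\hat d(c,\alpha)\le E\}$, put

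$$\theta_c=f(c)+\hat d(c,\alpha)-s_c .$$

This number does not depend on $\theta$, and $\theta-\theta_c=r_c-\hat d(c,\alpha)$. If the call passes Step 2, then

$$c\in\mathcal C,\quad\theta_c\le\theta,\quad f(\alpha)>\theta-3T\quad\Longrightarrow\quad c\text{ is active}.\tag{8}$$

Indeed, $r_c\ge\hat d(c,\alpha)\ge0$. By (5), $f(\alpha)\le\theta+s_c-r_c/2$, so $r_c\le2s_c+6T\le E/2$.

Call $c\in\mathcal C$ *$a$-competitive* if $\theta_c<\theta_{c'}+aT$ for all other $c'\in\mathcal C$. For an integer $a\ge0$, this event has probability at most $2^a$ times the probability that $c$ is the strict minimizer. Hence the expected number of $a$-competitive centers is at most $2^a$.

*Probability.* A *$j$-segment* is the set of integers in a half-open interval of length $TW_j$. Fix an arc $e$ and write $\chi^{(i)}=2\chi_eB^i$. We bound the least number $F(i,j)$ such that

$$\int_{\mathbb R}\Pr[\mathrm{Cut}(i,j,f,\theta)\text{ breaks }e\text{ in the segment}]\,d\theta\le F(i,j)\chi^{(i)}$$

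for all $(i,j)$-Lipschitz $f$ and all $j$-segments. Write $\alpha_t=(u,t)$ and $\beta_t=(v,g_e(t))$. Let $\alpha$ be one of the states $\alpha_t$ in the segment.

If $j=j_{\max}$, the segment has at most one element, so $F\le1$.

If $\chi^{(i)}>T$, then (6), (P3) and (P4) confine $\theta$ to an interval of length $E+4T+\chi^{(i)}$. Thus $F\le B+5$. This case includes $i=i_{\max}$.

Now let $\chi^{(i)}\le T$ and $j<j_{\max}$. The early return in Step 2 has probability at most $n(R+1)2^{-B/10}\le1/(R+1)$. It therefore contributes at most $\chi^{(i)}$ to the integral.

Suppose that the call passes Step 2 and breaks $e$ at $t$. By (P3) and (P4), the states $\alpha_t$ in the segment have mutual $\hat d$-distances at most $8T$, and $\hat d(\alpha_t,\beta_t)\le4T$. Also,

$$\theta<f(\beta_t)\le f(\alpha_t)+T\le f(\alpha)+3T .$$

There is an active $c$ with $\alpha_t\in X_c$. This is clear if $f(\alpha_t)>\theta$, and otherwise $c=\alpha_t$ works. Since $\beta_t\notin X_c$, one of the two calls for $c$ breaks $e$ at $t$. By (7), $\hat d(c,\alpha)\le r_c+12T\le E$. Thus $c\in\mathcal C$ and $\theta_c\le\theta+12T$.

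No $c'\in\mathcal C$ has $\theta_{c'}\le\theta-12T$. Such a center would be active by (8) and would satisfy $\hat d(c',\beta_t)\le r_{c'}$, putting $\beta_t$ in $X$. Hence $c$ is 24-competitive.

Condition on the shifts, and integrate over $\theta$ for each 24-competitive center. The change of variable to $Br_c/4$ contributes a factor $4/B$. In the first recursive call, $\chi^{(i+1)}=B\chi^{(i)}$. In the second, the segment splits into $B$ segments of the next level. Therefore

$$F(i,j)\le\max\big\{B+5,\ 1+2^{26}\big(F(i+1,j)+F(i,j+1)\big)\big\}.$$

It follows that $F(0,0)\le(B+5)2^{O(i_{\max}+j_{\max})}\le\Lambda$.

Run Cut$(0,0,\varphi,\theta)$ with $\theta$ uniform in $[\theta_1,\theta_2-2E]$. Each $J_u$ is covered by $2B^4+1$ segments of level zero. This gives the required inclusions and probability bound.

*Running time.* Evaluate membership one state at a time. Random choices, including the bits of $\theta$, are generated when needed and stored.

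A state $\alpha$ is accepted immediately if $f(\alpha)\le\theta$, or if some active $c$ has $\hat d(c,\alpha)\le r_c$. Otherwise (8) gives $\theta_c>\theta$ for all $c\in\mathcal C$. By (7), only 4-competitive centers then need recursive evaluation. The expected number of calls per state is at most $2^{O(i_{\max}+j_{\max})}$, which is polynomial. □

## 6. An Algorithm for Finding Two Nearly Feasible Points

We now apply Theorem 3 on a logarithmic scale. Let $F$ be a set of arcs on a node set $K$. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$ for a scalar $z$.

**Lemma 3.** *Let $x\in[-M,M]^K$ be rational. Let $y$ be a model such that, for every $v\in K$, the event $y_v<x_v$ has negligible probability. Put $\tilde b_e=\sigma_e(x)-\varepsilon$. In expected polynomial time one can find $S\subseteq F$, of expected weight at most $\Lambda\chi(F)$, and a vector $s\ge0$ such that:*

*(a) for each $v$, either $s_v=0$ or $\Pr[y_v\ge x_v+s_v]\ge1/5$;*

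*(b) for each $e=(u,v)\in F\setminus S$,*

$$s_v\le(1+\eta)^2(a_es_u+\tilde b_e^+)-\tilde b_e^-/7+3\Gamma\omega .$$

**Proof.** Put $z_v=(y_v-x_v)^+$. By Lemma 2, with probability at least $1-\chi_e$,

$$z_v\le a_ez_u+\tilde b_e^+-\tilde b_e^-.\tag{9}$$

Let $\omega_t=\omega(1+\eta)^t$ and $\operatorname{lab}(z)=\min\{t\ge0:\omega_t\ge z\}$. Then $R=\operatorname{lab}(2M)$ is polynomial in $N$.

*Phase 1: ignore the negative terms.* Use the labels $\xi_v=\operatorname{lab}(z_v)$ and the nondecreasing maps

$$g_e(t)=\min\{R,\operatorname{lab}(a_e\omega_t+\tilde b_e^+)\}.$$

They are valid for every $\Delta$, because (9) and $z_u\le\omega_{t+U}$ imply $z_v\le(1+\eta)^U(a_e\omega_t+\tilde b_e^+)$.

Let $q_v(\theta)=\min\{t\ge0:\Pr[\xi_v>t]\le\theta\}$, computed from the same estimated law as $\varphi$. Run rounds with $\Delta=2^H,2^{H-1},\dots,1$, where $H=\lceil\log_2R\rceil$. Divide $[1/4,1/2]$ into $H+1$ equal bands, and use them in increasing order.

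We maintain integers $\ell_v$, initially zero. Before the round with scale $\Delta$ and band $[\theta,\theta']$, they satisfy

$$q_v(\theta)-2\Delta<\ell_v\le q_v(1/4),\qquad\ell_v\le g_e(\ell_u)\ \text{ on retained arcs}.$$

Apply Theorem 3 with this band and $J_u=[\ell_u,\ell_u+2\Delta]$. Set

$$\ell'_v=\min\{t\ge\ell_v:(v,t)\in X\}.$$

Every state $(v,t)$ with $t\ge q_v(\theta)$ lies in $X$. Hence $\ell'_v\le\max\{\ell_v,q_v(\theta)\}$, which gives $\ell'_v\in J_v$ and $\ell'_v\le q_v(1/4)$. Moreover, $\varphi(v,\ell'_v)<\theta'$ implies $\Pr[\xi_v\ge\ell'_v+\Delta]<\theta'$, so $\ell'_v>q_v(\theta')-\Delta$.

Delete the retained arcs with $\ell'_v>g_e(\ell'_u)$. Each of them is broken at $\ell'_u$, since $g_e(\ell'_u)\ge g_e(\ell_u)\ge\ell_v$. This restores the invariant for the next round.

At the end, $q_v(1/2)\le\ell_v\le q_v(1/4)$. On retained arcs,

$$\omega_{\ell_v}\le(1+\eta)(a_e\omega_{\ell_u}+\tilde b_e^+)+\omega.\tag{10}$$

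*Phase 2: include the negative terms.* Put $z'_v=(z_v+\omega_{\ell_v})/2$ and $\xi'_v=\operatorname{lab}(z'_v)$. Choose $\Delta$ with $2\le(1+\eta)^\Delta\le3$. For retained arcs define

$$P_e(t)=(1+\eta)(a_e\omega_t+\tilde b_e^+)+\omega-\tilde b_e^-/6,\qquad g'_e(t)=\min\{R,\operatorname{lab}(P_e(t))\}.$$

Average (9) and (10). Whenever (9) holds and $0\le U\le\Delta$, we obtain

$$\xi'_u\le t+U\ \Longrightarrow\ z'_v\le(1+\eta)^UP_e(t).\tag{11}$$

Thus $g'_e$ is valid. Apply Theorem 3 to $\xi'$, with band $[0.6,0.7]$ and $J_u=[\ell_u-2\Delta,\ell_u]$. Let $\ell'_v$ be the least $t$ with $(v,t)\in X$.

We have $\Pr[\xi'_v>\ell_v]<0.6$, and always $\xi'_v\ge\ell_v-\Delta$. Hence $\ell_v-2\Delta<\ell'_v\le\ell_v$.

Delete the arcs with $\ell'_v>g'_e(\ell'_u)$, all of which are broken in $J_u$. Also delete the arcs with $\chi_e\ge1/5$.

A retained arc has $P_e(\ell'_u)>0$. Otherwise, (11) and $z'_v>0$ would give $\varphi(u,\ell'_u)>0.7$, contrary to $(u,\ell'_u)\in X$. Consequently,

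$$\omega_{\ell'_v}\le\omega+(1+\eta)P_e(\ell'_u).$$

Substituting $s_v=(\omega_{\ell'_v}-\omega)/(1+\eta)$ gives (b).

If $s_v>0$, then $s_v\le\omega_{\ell'_v-1}$ and $\ell'_v-1<q_v(1/4)$. This gives (a). We used Theorem 3 only $O(\log N)$ times, so the weight bound follows. □

For vectors $x^-\le x^+$, put $h=x^+-x^-$ and $\lambda_e=a_eh_u+h_v$. We call the pair a *bracket* for a set of arcs if every arc in the set satisfies

$$\sigma_e(x^-),\ \sigma_e(x^+)\ge-5\eta\lambda_e.\tag{12}$$

Its *box* is $\prod_v[x_v^-,x_v^+]$. For a model $y$, let $Q_v(\theta)=\min\{z:\Pr[y_v\le z]\ge\theta\}$.

**Theorem 4.** *Let $y$ be a basic or pinned model. In expected polynomial time one can find $S\subseteq F$, of weight at most $\Lambda\chi(F)$, and a bracket for $F\setminus S$ such that*

$$Q_v(0.4)\le x_v^-\le x_v^+\le Q_v(0.6)\qquad(v\in K).$$

**Proof.** Choose $H=O(\log N)$ with $(6/7)^H\le\eta$. Put $\kappa=1/(20H+10)$ and $\theta_i=1/2+2i\kappa$.

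Let $y^{(i)}$ be the order model taking the empirical $\theta_i$-quantile of $\lceil\kappa^{-2}\log^2N\rceil$ copies of $y$. By Hoeffding's inequality, except with negligible probability,

$$Q_v(\theta_i-\kappa)\le y_v^{(i)}\le Q_v(\theta_i+\kappa).$$

Sample each coordinate of $x^{(0)}$ from $y^{(0)}$. For $i=1,\dots,H$, apply Lemma 3 to $x^{(i-1)}$ and $y^{(i)}$, and set $x^{(i)}=x^{(i-1)}+s$. Part (a) shows inductively that $x_v^{(i)}\le Q_v(\theta_i+\kappa)$, so each application is legitimate. Set $x^+=x^{(H)}$.

For an arc never deleted, let $\psi_i=(\varepsilon-\sigma_e(x^{(i)}))^+$. Part (b) gives

$$\psi_i\le\tfrac67\psi_{i-1}+3\eta(a_es_u+s_v)+3\Gamma\omega .$$

This is immediate if $\tilde b_e<0$. If $\tilde b_e\ge0$ and $\psi_i>0$, use $a_es_u+\tilde b_e<s_v$.

Let $\lambda$ be the sum of $a_es_u+s_v$ over all steps. Then

$$\psi_H\le\eta\psi_0+3\eta\lambda+21\Gamma\omega,\qquad\psi_0\le\psi_H+\lambda .$$

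Hence $\psi_H\le5\eta\lambda+27\Gamma\omega$.

Obtain $x^-$ from the same $x^{(0)}$ by negating all variables and using the levels $1/2-2i\kappa$. Negation reverses each arc and divides its slack by $a_e$. The same estimate follows, with additive term at most $27\Gamma^2\omega=\varepsilon$.

In both directions $\lambda\le\lambda_e$, which proves (12). Repeat the construction until the deleted weight is at most twice its expected bound. □

## 7. The Approximation Algorithm

Fix a bracket with midpoint $x^\circ$. If $h_v>0$, the *position* of a value $x_v$ is $t_v=(x_v-x_v^\circ)/h_v$. The box consists of the positions in $[-1/2,1/2]$.

For $\lambda_e>0$, put $\zeta_e=(a_eh_u-h_v)/\lambda_e$ and $\bar\sigma_e=2\sigma_e(x^\circ)/\lambda_e$. At the point with coordinates $x_v^\circ+h_vt_v$,

$$2\sigma_e/\lambda_e=\bar\sigma_e+t_u-t_v+\zeta_e(t_u+t_v).\tag{13}$$

By (12),

$$\bar\sigma_e\ge|\zeta_e|-10\eta.\tag{14}$$

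Call $e$ *tight* if $\lambda_e>0$ and $\bar\sigma_e<\rho$. A tight arc has $|\zeta_e|\le2\rho$. Thus $h_u,h_v>0$, and

$$e^{-5\rho}\le a_eh_u/h_v\le e^{5\rho}.\tag{15}$$

The next lemma shows that tight cycles are the only obstacle, and that they can be treated separately.

**Lemma 4.** *Consider a bracket for $F$. Suppose that each directed cycle of tight arcs is almost satisfied by a point with all positions at least $0$, and by a point with all positions at most $-1/12$. Then some point of the box almost satisfies all of $F$.*

**Proof.** For a tight arc, let $T_e(t)$ be the largest position at $v$ for which $e$ is almost satisfied when $t_u=t$. This map is increasing and affine. By (13) and (14), $T_e(t)\ge t-10\eta$ for $|t|\le1/4$. Compose these maps along paths.

Define $t_v$ as the minimum of $T_P(0)$ over simple tight paths $P$ ending at $v$, including the trivial path. Then $-10n\eta\le t_v\le0$.

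For a tight cycle $C$ based at $v$, the affine function $T_C(t)-t$ is nonnegative at a point at least $0$ and at a point at most $-1/12$. Hence $T_C(t_v)\ge t_v$.

Let $e=(u,v)$ be tight, and let $P$ attain $t_u$. If $v\notin P$, then $t_v\le T_e(t_u)$ by definition. Otherwise, $P$ followed by $e$ consists of a path $P_1$ to $v$ and a cycle $C$. In that case,

$$T_e(t_u)=T_C(T_{P_1}(0))\ge T_C(t_v)\ge t_v .$$

Thus all tight arcs are almost satisfied.

For a nontight arc with $\lambda_e>0$, the right side of (13) is at least $\rho-30n\eta=0$. If $\lambda_e=0$, then $\sigma_e\ge0$ throughout the box. □

**Cells.** Give each tight arc the length $\chi_e$. Region growing [11,19] deletes weight $O(\log^2N)\chi(F)$ so that every strong component of the remaining tight arcs has diameter at most $1/10$.

We recall the argument. Give node $v$ the volume $\chi(F)/n+\sum_{e\ni v}w_e\chi_e$. If a component contains nodes at distance more than $1/10$, the out-ball of the first and the in-ball of the second, both of radius $1/20$, are disjoint. One of them contains at most half of the component. Region growing finds a ball inside it whose outgoing, respectively incoming, arcs have weight $O(\log n)$ times its volume. Delete these arcs. Each node is charged at most $\log_2n$ times.

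The resulting components with at least two nodes, together with their arcs, are the *cells* of the bracket.

A cell is *thin* if some node has $h_v<\varepsilon_1$. By (15), all its nodes then have $h_v\le\varepsilon/(2\Gamma)$, so its arcs have $\lambda_e\le\varepsilon$. Both endpoints of the bracket therefore almost satisfy every arc of a thin cell.

Let $\mathcal B_0$ be the bracket obtained from the basic model on the whole instance.

**Lemma 5.** *Let $K$ be a cell of a bracket whose box is contained, on $K$, in that of $\mathcal B_0$. Let $p\in K$, and let $c$ have position $t$ at $p$, where $|t|\le1/4$. For the pinned model $(p,c)$ and every $v\in K$, the positions of $Q_v(0.4)$ and $Q_v(0.6)$ are within $3n\rho$ of $t$.*

**Proof.** The value $c$ lies between the $0.4$- and $0.6$-quantiles of the basic model at $p$. These quantiles are distinct because $h_p>0$. Hence $y_p=c$ except with negligible probability.

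Let $e=(u,v)$ be tight and $|\tau|\le1/3$. At $(t_u,t_v)=(\tau,\tau+3\rho)$, expression (13) is negative. By monotonicity, a point respecting $e$ cannot have both $t_u\le\tau$ and $t_v\ge\tau+3\rho$. Lemma 2 now gives

$$\Pr[t_v>\tau+3\rho]\le\Pr[t_u>\tau]+\chi_e,$$

$$\Pr[t_u<\tau]\le\Pr[t_v<\tau+3\rho]+\chi_e .$$

Apply the first inequality along a path from $p$ to $v$, and the second along a path from $v$ to $p$. Both paths can be chosen simple and of length at most $1/10$. Thus each of the events $t_v>t+3n\rho$ and $t_v<t-3n\rho$ has probability less than $1/5$. □

The following procedure treats the cycles of one cell. In it, "round" means round to a nearest multiple of $\varepsilon_1/100$.

**Algorithm 2: Clean$(K,\mathcal B,t_0)$**

*Input:* a cell $K$ of $\mathcal B$ that is not thin, and $t_0\in\{-1/6,0,1/6\}$.

*Output:* a set of deleted arcs.

1. Choose $p\in K$. Round the value at position $t_0$ to obtain $c$.
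2. Apply Theorem 4 to the arcs of $K$ and the pinned model $(p,c)$. Compute the cells of the resulting bracket $\mathcal B'$. The deletions in this step are tentative.
3. If a cell $K'$ is not thin and has more than $|K|/2$ nodes, choose $p\in K'$. Round the midpoint of $\mathcal B'$ at $p$ to obtain $c$. Discard the tentative deletions and return to Step 2.
4. Make the tentative deletions permanent. Call Clean$(K',\mathcal B',0)$ for every cell $K'$ of $\mathcal B'$ that is not thin.

The discarded attempts improve the precision without adding to the deleted weight.

**Theorem 5 (the correctness).** *Suppose that, on $K$, the box of $\mathcal B$ is contained in that of $\mathcal B_0$. Then Clean executes Step 2 at most $L$ times before reaching Step 4. After the call, each remaining directed cycle of $K$ is almost satisfied by a point whose $\mathcal B$-positions are within $1/12$ of $t_0$.*

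**Proof.** Let $\mathcal B_i$ be the bracket in attempt $i$, with widths $h^{(i)}$. Let $h$ denote the widths of $\mathcal B$.

The first value $c$ has position within $0.01$ of $t_0$. Each later value lies in the preceding box, because it is chosen in a cell that is not thin. Apply Lemma 5 to $K$ and $\mathcal B$ inductively. For $i\le L$, the box of $\mathcal B_i$ lies at positions within

$$0.01+3n\rho i\le0.04\tag{16}$$

of $t_0$. In particular, it is contained in the boxes of $\mathcal B$ and $\mathcal B_0$.

Suppose that attempt $i$ finds a large cell $K_i$ in Step 3. Put

$$\psi_i=\max_{v\in K_i}h_v^{(i)}/h_v\le1 .$$

The arcs of $K_i$ are tight for both $\mathcal B$ and $\mathcal B_i$. By (15), the ratio $h_v^{(i)}/h_v$ varies over $K_i$ by a factor of at most $e^{10n\rho}\le2$.

Apply Lemma 5 again, now to the cell $K_i$ of $\mathcal B_i$. It gives $h_v^{(i+1)}\le6n\rho h_v^{(i)}$ on $K_i$. If the next attempt also finds a large cell, then $K_i$ and $K_{i+1}$ intersect. Hence

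$$\psi_{i+1}\le12n\rho\psi_i\le\psi_i/2 .$$

A cell that is not thin has $\psi_i\ge\varepsilon_1/(2M)$. Thus Step 4 is reached within $L$ attempts.

We prove the last assertion by induction on $|K|$. Let $C$ be a remaining cycle, and let $\mathcal B'$ be the final bracket.

- If $C$ has an arc that is not tight for $\mathcal B'$, apply Lemma 4 to the arcs of $C$ alone. They contain no tight cycle.
- If $C$ lies in a thin cell, use an endpoint of $\mathcal B'$.
- Otherwise, $C$ lies in a cell with at most $|K|/2$ nodes, and the induction hypothesis applies.

In every case, $C$ is almost satisfied in the box of $\mathcal B'$. Now use (16). □

**Algorithm 3: Approximation algorithm for TVD**

*Input:* a normalized instance and the estimate $k$.

*Output:* a deletion set.

1. Compute the distributions of Lemma 1.
2. Apply Theorem 4 to all arcs and the basic model, obtaining $\mathcal B_0$. Compute its cells.
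3. For each cell $K$ that is not thin, call Clean$(K,\mathcal B_0,1/6)$ and Clean$(K,\mathcal B_0,-1/6)$.
4. Return all arcs deleted in Step 2 or deleted permanently in Step 3.

**Proof of Theorem 2.** Consider a remaining cycle that is tight for $\mathcal B_0$. It lies in a cell. If the cell is thin, the two endpoints of $\mathcal B_0$ almost satisfy the cycle. Otherwise, Theorem 5 supplies one point with positions at least $1/12$ and another with positions at most $-1/12$.

Lemma 4 therefore gives a point that almost satisfies all remaining arcs. By the choice of $\varepsilon$, the remaining system is exactly feasible.

A call of Clean on an arc set $F$ permanently deletes weight at most $\Lambda\chi(F)$ before recursing. In each of the two families of calls, the arc sets at one depth are disjoint. The depth is at most $\log_2n$. The total deleted weight is thus

$$O(\log n)\cdot\Lambda\cdot\nu k=2^{O(\sqrt{\log N})}\,\mathrm{OPT},$$

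which is less than $Nk$.

There are polynomially many calls, each with at most $L$ attempts. Bit lengths do not accumulate between attempts or recursive calls, since every pinned value $c$ is rounded to the same grid. Hence the expected running time is polynomial.

Run the algorithm for all candidate values of $k$, with a sufficiently large polynomial time limit. Check each output by linear programming, and return the lightest feasible one. For the correct $k$, the probability of a sampling failure or a timeout is less than $1/3$. □

## 8. Conclusions

We have shown that the sum-type inverse generalized flow problems of Corollary 1 can be approximated within $2^{O(\sqrt{\log N})}$ in randomized polynomial time. The same holds for restoring the feasibility of any rational system with two variables per inequality. No condition on the cycle gains is needed, and the repaired system is exactly feasible.

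The result is theoretical. The polynomial running time has a large degree, and we report no computational experiments. The ratio also depends on the bit length of the numbers. It remains open whether this dependence can be removed, and whether TVD has a polylogarithmic approximation in polynomial time.

## References

1. Tayyebi, J.; Deaconu, A. Inverse generalized maximum flow problems. *Mathematics* **2019**, *7*, 899.
2. Ahuja, R.K.; Magnanti, T.L.; Orlin, J.B. *Network Flows: Theory, Algorithms, and Applications*; Prentice Hall, 1993.
3. Güler, Ç.; Hamacher, H.W. Capacity inverse minimum cost flow problem. *J. Comb. Optim.* **2010**, *19*, 43–59.
4. Liu, L.; Yao, E. Capacity inverse minimum cost flow problems under the weighted Hamming distance. *Optim. Lett.* **2016**, *10*, 1257–1268.
5. Karimi, M.; Aman, M.; Dolati, A. Inverse generalized minimum cost flow problem under the Hamming distances. *J. Oper. Res. Soc. China* **2019**, *7*, 355–364.
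6. Amaldi, E.; Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theor. Comput. Sci.* **1998**, *209*, 237–260.
7. Berman, P.; Karpinski, M. Approximating minimum unsatisfiability of linear equations. In *Proc. SODA*, 2002.
8. Arora, S.; Babai, L.; Stern, J.; Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* **1997**, *54*, 317–331.
9. Bérczi, K.; Göke, A.; Mendoza-Cadena, L.M.; Mnich, M. Resolving infeasibility of linear systems: A parameterized approach. arXiv:2209.02017.
10. Seymour, P.D. Packing directed circuits fractionally. *Combinatorica* **1995**, *15*, 281–288.
11. Even, G.; Naor, J.; Schieber, B.; Sudan, M. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* **1998**, *20*, 151–174.
12. Baier, G.; Erlebach, T.; Hall, A.; Köhler, E.; Kolman, P.; Pangrác, O.; Schilling, H.; Skutella, M. Length-bounded cuts and flows. *ACM Trans. Algorithms* **2010**, *7*, 4.
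13. Lee, E. Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133.
14. OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.
15. Sherali, H.D.; Adams, W.P. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **1990**, *3*, 411–430.
16. Arora, S.; Hazan, E.; Kale, S. The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* **2012**, *8*, 121–164.
17. Barvinok, A.I. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.* **1994**, *19*, 769–779.
18. Miller, G.L.; Peng, R.; Xu, S.C. Parallel graph decompositions using random shifts. In *Proc. SPAA*, 2013.
19. Leighton, T.; Rao, S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* **1999**, *46*, 787–832.
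20. Shostak, R. Deciding linear inequalities by computing loop residues. *J. ACM* **1981**, *28*, 769–779.
21. Edelsbrunner, H.; Rote, G.; Welzl, E. Testing the necklace condition for shortest tours and optimal factors in the plane. *Theor. Comput. Sci.* **1989**, *66*, 157–180.
22. Schrijver, A. *Theory of Linear and Integer Programming*; Wiley, 1986.
23. Vapnik, V.N.; Chervonenkis, A.Y. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **1971**, *16*, 264–280.
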